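# Scalable Pairwise Learning Beyond Statistical Accuracy at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise learning minimizes an average over $n(n-1)$ pairs of samples. Gu, Huo, and Huang (2019) showed that their AdaDSG algorithm brings the regularized empirical risk within $V_n=n^{-1/2}$ of its minimum using $\mathcal O(n)$ gradient evaluations, under a restrictive variance assumption. We determine how much accuracy this budget can deliver, using a corrected doubly stochastic gradient algorithm (CorDSG). Under the assumptions of AdaDSG, its error is $\mathcal O(V_n^2)$. For AUC maximization with an arbitrary smooth convex surrogate, its error is $\mathcal O(V_n^5)$, and finite gradient variance is the only noise assumption. More generally, if two samples interact through $q$ scores and the loss gradient has smoothness $r$, then $\mathcal O(T)$ evaluations, $T\ge n$, give error $\mathcal O(\mu^{-1}T^{-1-2r/q})$, where $\mu=cV_n$ is the regularization parameter. The bound does not depend on the dimension of the model. We prove a matching lower bound for all randomized algorithms and all budgets from $n$ to order $n^2$.

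## Introduction

In AUC maximization, ranking and metric learning, a hypothesis $f_w$ is judged on two samples at a time. AUC maximization, for instance, charges $\varphi(f_w(x)-f_w(x'))$ for a positive sample $x$ and a negative sample $x'$, where $\varphi$ is a convex surrogate. A single full gradient of such an objective has order $n^2$ terms, so scalable algorithms sample pairs.

Several sampling algorithms have linear cost. Gu, Huo, and Huang (2019) take the regularization parameter $\mu=cV_n$ and reach optimization error $V_n$ with $\mathcal O(n)$ pair gradients. They assume that the second moment of the stochastic gradient is bounded by a multiple of the initial suboptimality of each stage. We call this *vanishing noise*, because it forces the noise at the optimum to tend to zero. AlQuabeh and Abdurahimov (2022) study a proximal version. Lei, Liu, and Ying (2021) and Yang et al. (2021) obtain excess risk of order $n^{-1/2}$ at linear cost. Yang et al. also prove optimization error $\mathcal O(1/(\mu T))$ after $T$ steps when gradients are bounded.

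These guarantees stop at the Monte Carlo rate. To our knowledge, faster rates at linear cost have been available only for special losses whose full gradient can be summed quickly. Table 1 compares the general results with ours.

**Table 1:** Expected optimization error after $\mathcal O(n)$ evaluations, with $\mu=c/\sqrt n$.

| Algorithm | Reference | Loss | Noise assumption | Error |
|---|---|---|---|---|
| AdaDSG | Gu, Huo, and Huang (2019) | General smooth | Vanishing | $\mathcal O(n^{-1/2})$ |
| SGD | Yang et al. (2021) | General | Bounded gradients | $\mathcal O(n^{-1/2})$ |
| CorDSG | This paper | General smooth | Vanishing | $\mathcal O(n^{-1})$ |
| CorDSG | This paper | Smooth in two scores | Finite variance | $\mathcal O(n^{-3/2})$ |
| CorDSG | This paper | AUC, any smooth surrogate | Finite variance | $\mathcal O(n^{-5/2})$ |
| CorDSG | This paper | Type $(q,r)$ | Finite $2r$-th moment | $\mathcal O(n^{-1/2-2r/q})$ |

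Our starting point is that a pair gradient combines high-dimensional vectors, each belonging to one sample, with a coefficient that depends on only a few scores. We approximate this coefficient on a grid and sum the approximation over all pairs with the fast Fourier transform (FFT). Random pairs are then needed only for the small residual.

**Contributions.**

1. For general smooth losses, we bound the error by the non-additive part of the gradient noise at the optimum. This recovers the guarantee of AdaDSG without vanishing noise, and improves it to $\mathcal O(V_n^2)$ with vanishing noise.
2. Our main result replaces the rate $1/(\mu T)$ by $1/(\mu T^{1+2r/q})$ for losses of type $(q,r)$. For AUC maximization this is $1/(\mu T^3)$, and the surrogate needs only a Lipschitz derivative.
3. We prove that this rate is optimal, even for algorithms that may process the data for free.

**Organization.** After reviewing related work, we define the problem and explain the statistical use of higher accuracy. We then present CorDSG, its complexity and the lower bounds. All proofs are in the Appendix.

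## Related Work

CorDSG combines a variance-reduced solver with an estimator of the all-pairs gradient. We review the origins of each.

### Variance-Reduced Optimization

Our inner loop is SVRG (Johnson and Zhang, 2013) with an estimated snapshot gradient, as in Frostig et al. (2015). Hannah et al. (2018) observed that a constant number of SVRG stages gives polynomially small error when the stages are polynomially longer than the condition number. Applied directly to pairs, their method costs order $n^2$. Dan and Sahoo (2019) obtain linear convergence for AUC maximization with the square loss.

### Approximation of Pairwise Sums

Incomplete U-statistics and balanced designs go back to Blom (1976). Clémençon, Colin, and Bellet (2016) apply pair sampling to learning. Davy, Clémençon, and Laclau (2026) use auxiliary information to reduce the constant in the $1/T$ variance. Kong and Zheng (2021) improve on random sampling for U-statistics by stratifying the data.

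Fast summation is known for particular losses, including the squared hinge (Chapelle and Keerthi, 2010) and, approximately, the logistic loss (Raykar, Duraiswami, and Krishnapuram, 2008). Where an exact fast gradient exists, it can be used in SVRG directly. Yang et al. (2020) treat general AUC losses through Bernstein polynomials.

Binning followed by an FFT is classical (Silverman, 1982). The idea of integrating an interpolant exactly and sampling the residual is due to Bakhvalov (1959), as are the resulting integration rate and the use of hidden local signs in lower bounds. We carry these ideas over to pairwise optimization. There the summands are high-dimensional, the scores move with the iterate, and hard instances must be convex and realized by only $n$ samples.

## Generalized Pairwise Learning Problem

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be the training set, with $n\ge4$. Write $\ell(w;z,z')$ for the loss of $f_w$ on a pair, where $w\in\mathbb R^d$, and $\mathbb E_{ij}$ for the average over ordered pairs $i\ne j$. We minimize

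$$R_n(w)=\mathbb E_{ij}F_{ij}(w),\qquad F_{ij}(w)=\ell(w;z_i,z_j)+\frac\mu2\|w\|^2. \tag{1}$$

Let $w_n^*$ be the minimizer and $\Delta(w)=R_n(w)-R_n(w_n^*)$ the optimization error. The choice in AdaDSG is $\mu=cV_n$, with $V_n=n^{-1/2}$ and $c>0$ fixed.

**Definition 1 (Type of a loss).** *Let $q,r\ge1$ be integers. A loss has type $(q,r)$ if the labels take $K<\infty$ values and*

$$\ell(w;z,z')=\varphi_{yy'}\big(u(w;z)+v(w;z')\big),$$

*where the following hold.*

- *The maps $u,v$ take values in $\mathbb R^q$, and their Jacobians in $w$ have operator norm at most $X$.*
- *Each $\psi_{yy'}=\nabla\varphi_{yy'}$ is $H$-Lipschitz, and so is its derivative of order $r-1$.*

With a linear hypothesis and bounded features, every AUC surrogate with a Lipschitz derivative has type $(1,1)$: take $u=f_w(x)$ and $v=-f_w(x')$. The logistic surrogate has type $(1,r)$ for every $r$. Any loss with a Lipschitz gradient in the two scores has type $(2,1)$: take $u=(f_w(x),0)$ and $v=(0,f_w(x'))$.

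Write $u_i=u(w;z_i)$ and $v_j=v(w;z_j)$, with Jacobians $J_i$ and $J_j'$. We measure the spread of the scores by

$$D(w)=1+\max_{i,j}\max\{\|u_i-u_j\|_\infty,\|v_i-v_j\|_\infty\},\qquad D_*=D(w_n^*).$$

For an arbitrary loss, define the *interaction variance*

$$\tau^2(w)=\min_{a_i,b_j\in\mathbb R^d}\mathbb E_{ij}\|\nabla F_{ij}(w)-a_i-b_j\|^2,\qquad \tau_*=\tau(w_n^*).$$

It satisfies $\tau_*^2\le\sigma_*^2:=\mathbb E_{ij}\|\nabla F_{ij}(w_n^*)\|^2$.

One *evaluation* is a pair gradient or one of its ingredients: the scores and Jacobians of one sample, or $\psi_{yy'}$ at one point. That point need not come from a training pair. We count other arithmetic separately.

## Statistical Accuracy in Pairwise Learning Problems

Let $\mathcal L(w)=\mathbb E\,\ell(w;z,z')$ be the expected risk, and assume it has a minimizer $w^*$. The quantity $V_n$ is a worst-case rate, and the exact solution $w_n^*$ may have much smaller excess risk. The following elementary bound shows when an approximate solution inherits that performance.

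**Theorem 1.** *If $\nabla\mathcal L$ is $L$-Lipschitz and $R_n$ is $\mu$-strongly convex, then for every $w$,*

$$\sqrt{\mathcal L(w)-\mathcal L(w^*)}\le\sqrt{\mathcal L(w_n^*)-\mathcal L(w^*)}+\sqrt{L\Delta(w)/\mu}. \tag{2}$$

**Remark 1.** Let $\mu=cV_n$. An error of $V_n$ locates $w_n^*$ only up to a constant distance, and the last term of (2) is then constant. An error of $V_n^5$ makes both $\mathcal O(1/n)$. Any excess risk rate of the exact all-pairs solution, down to $n^{-2}$, then transfers to $w$.

## Corrected Doubly Stochastic Gradient Algorithm

We first describe two unbiased estimators of $\nabla R_n(w)$ and the algorithm that uses them. We then analyze its complexity.

### CorDSG Algorithm

Fix a budget $T\ge n$.

**Cycle estimator (any loss).** Arrange the samples in a uniformly random directed cycle and average $\nabla F_{ij}(w)$ over its $n$ edges. Let $\hat g$ be the mean of $\lceil T/n\rceil$ independent repetitions.

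**Grid estimator (type $(q,r)$).** Set $m=\lceil T^{1/q}\rceil$ and $h=D(w)/m$. For $u\in\mathbb R^q$, let $\lambda_k(u)$ be the tensor-product Lagrange weights at $u$ for the nodes $hk$, where

$$k\in\lfloor u/h\rfloor+\{0,\dots,r-1\}^q.$$

Set $\lambda_k(u)=0$ for other $k\in\mathbb Z^q$. When $r=1$, this simply rounds $u$ down to the grid. Define

$$P_{ij}=\sum_{k,l}\lambda_k(u_i)\lambda_l(v_j)\,\psi_{y_iy_j}\big(h(k+l)\big),\qquad Q_{ij}=\psi_{y_iy_j}(u_i+v_j)-P_{ij}.$$

Draw $T$ independent uniform pairs $(i_t,j_t)$ and return

$$\hat g=\mu w+\mathbb E_{ij}\big[(J_i+J_j')^\top P_{ij}\big]+\frac1T\sum_{t=1}^T(J_{i_t}+J_{j_t}')^\top Q_{i_tj_t}. \tag{3}$$

The middle term involves every pair, but Lemma 3 computes it exactly with $\mathcal O(T)$ evaluations.

**Algorithm 1: CorDSG**

**Input:** initial solution $w^0$, budget $T$, number of stages $S$, and step size $\gamma=(3\mu LT)^{-1/2}$, with $L$ as in Assumption 1.

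For $s=0,\dots,S-1$:

1. Compute a fresh estimate $\hat g$ of $\nabla R_n(w^s)$, and set $w_0=w^s$.
2. For $t=0,\dots,T-1$, draw a uniform pair $(i,j)$ and set
$$w_{t+1}=w_t-\gamma\big(\nabla F_{ij}(w_t)-\nabla F_{ij}(w^s)+\hat g\big).$$
3. Set $w^{s+1}=\frac1T\sum_{t=0}^{T-1}w_t$.

**Output:** $w^S$.

### Complexity Analysis

We keep the smoothness and convexity assumptions of Gu, Huo, and Huang (2019).

**Assumption 1 (Lipschitz smoothness).** *For every possible pair of samples, $F_{ij}$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2 (Strong convexity).** *$R_n$ is $\mu$-strongly convex.*

Assumption 2 is automatic for convex losses. For a loss of type $(q,r)$, we enlarge $L$ if necessary so that $L\ge HX^2$. Let $\kappa=L/\mu$. Constants denoted by $C$ depend only on $q$ and $r$, and cost bounds treat $q,r,K$ as fixed.

The next three lemmas and Theorem 2 hold for every training set under Assumptions 1 and 2. Their expectations are over the algorithm.

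**Lemma 1.** *If $T\ge12\kappa$, then, conditionally on $w^s$,*

$$\mathbb E\Delta(w^{s+1})\le7\sqrt{\kappa/T}\,\Delta(w^s)+\frac3{2\mu}\mathbb E\|\hat g-\nabla R_n(w^s)\|^2.$$

**Lemma 2.** *The cycle estimator satisfies*

$$\mathbb E\|\hat g-\nabla R_n(w)\|^2\le\frac{4\tau_*^2+8L\Delta(w)}T.$$

**Lemma 3.** *For a loss of type $(q,r)$, the grid estimator uses $\mathcal O(T)$ evaluations, $\mathcal O(Td+T\log T)$ arithmetic operations and $\mathcal O(T+d)$ working memory. It satisfies*

$$\mathbb E\|\hat g-\nabla R_n(w)\|^2\le\frac{CH^2X^2D_*^{2r}}{T^{1+2r/q}}+\frac{CL^2\Delta(w)}{\mu T^{1+2/q}}.$$

Together they give the main theorem.

**Theorem 2.** *Let $T\ge\max\{n,12\kappa\}$. CorDSG uses $\mathcal O(ST)$ evaluations and has the following guarantees.*

*(a) For any loss, with the cycle estimator, if $\rho:=7\sqrt{\kappa/T}+12\kappa/T\le1/2$, then*

$$\mathbb E\Delta(w^S)\le\rho^S\Delta(w^0)+\frac{12\tau_*^2}{\mu T}.$$

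*(b) For a loss of type $(q,r)$, with the grid estimator, if $\rho:=7\sqrt{\kappa/T}+C\kappa^2/T^{1+2/q}\le1/2$, then*

$$\mathbb E\Delta(w^S)\le\rho^S\Delta(w^0)+\frac{CH^2X^2D_*^{2r}}{\mu T^{1+2r/q}}. \tag{4}$$

The algorithm needs neither $\tau_*$ nor $D_*$, and the iterates are not assumed bounded. We now specialize to the setting of AdaDSG.

**Corollary 1.** *Let the samples be i.i.d., let $\mu=cV_n$, and suppose Assumptions 1 and 2 hold. Put $Z=\|\nabla\ell(w^*;z,z')\|$. Started at $0$, CorDSG attains the following errors with $\mathcal O(n)$ evaluations, in expectation over the samples and the algorithm.*

1. *If $\mathbb EZ^2<\infty$, the error is at most $V_n$.*
2. *Under the assumptions of Gu, Huo, and Huang (2019), the error is $\mathcal O(V_n^2)$.*
3. *If the loss has type $(q,r)$, $D(0)=\mathcal O(1)$ and $\mathbb EZ^{2r}<\infty$, the error is $\mathcal O(V_n^{1+4r/q})$.*

*In particular, the error is $\mathcal O(n^{-5/2})$ for linear AUC maximization with bounded features and any convex surrogate with a Lipschitz derivative. The constants have no explicit dependence on $d$.*

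**Remark 2 (Vanishing noise).** In case 2, error $V_n$ itself needs only $\mathcal O(\sqrt n)$ steps of averaged SGD. This follows from the standard low-noise analysis (Srebro, Sridharan, and Tewari, 2010), which we include in the proof.

**Remark 3 (Weaker regularization).** If $q\le2$, taking $T$ to be a large multiple of $\max\{n,\kappa\}$ gives $\rho=\mathcal O(\sqrt{\kappa/T})$. Consider AUC maximization with $\mu=n^{-\alpha}$ and with $D_*$ and $\Delta(w^0)$ bounded. Error $\mathcal O(n^{\alpha-3})$ costs $\mathcal O(n)$ evaluations for $0\le\alpha<1$, and $\mathcal O(n\log n)$ for $\alpha=1$. Throughout this range, the square of the last term in (2) is $\mathcal O(1/n)$ in expectation.

**Remark 4 (Metric learning).** If a ball containing $w_n^*$ is known, we may project the iterates onto it. Projection does not increase the distance to $w_n^*$, so the proofs are unchanged, and the representation in Definition 1 is needed only near the ball. This covers smooth losses of $(x-x')^\top w(x-x')$ for bounded $x\in\mathbb R^p$ and a matrix parameter $w$. Take $u=(x,wx)$, $v=-(x',wx')$ and $q=2p$, and cut off $\varphi$ smoothly outside the relevant range.

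## Lower Bounds

We allow any adaptive randomized algorithm with unlimited computation, and denote its output by $\hat w$. In Theorem 3 the algorithm knows the whole training set and the maps $u,v$. It pays only for queries, each of which returns the value and derivatives of $\varphi$ at one point.

Call an instance of type $(q,r)$ *regular* if its loss is convex and $H,X,L,D_*,\Delta(0)$ are bounded by constants independent of $n$ and $T$.

**Theorem 3.** *Fix $q,r$ and $c$. There are $c_0,c_1>0$ such that, whenever $n\le T\le c_0n^2$, every algorithm making at most $T$ queries has*

$$\mathbb E\Delta(\hat w)\ge\frac{c_1}{\mu T^{1+2r/q}}$$

*on some regular instance of type $(q,r)$. This holds in each of the following settings.*

*(a) $n$ is a power of two, $1/n\le\mu\le1$, and the training set is fixed. The loss is $\varphi(f_w(x)-f_w(x'))$ on positive–negative pairs and zero on other pairs, with $f_w(x)\in\mathbb R^q$ linear in $w$. For $q=1$, this is linear AUC maximization.*

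*(b) $\mu=cV_n$, $d=1$, and the samples are i.i.d. The expectation includes the samples.*

Two simpler bounds show that linear cost is necessary, and that Theorem 2(a) is tight for unstructured losses.

**Proposition 1.** *(a) Let $n$ be even and $1/n\le\mu\le1$. An algorithm that inspects at most $n/4$ samples has expected error at least $1/(32\mu n)$ on some regular instance of the form in Theorem 3(a).*

*(b) Let $T\le n(n-1)/2$ and $\tau>0$. An algorithm that accesses a general loss through at most $T$ pair gradients has expected error at least $\tau^2/(32\mu T)$ on some instance with $\tau_*\le\tau$.*

**Corollary 2.** *Let $\mu=cV_n$, let $n$ be a large power of two, and fix $A>1/2$. For $n^{-A}\le\varepsilon\le V_n/(64c)$, the worst-case number of evaluations needed for expected error $\varepsilon$ on regular instances of type $(q,r)$ is*

$$\Theta\Big(\min\big\{n+(\mu\varepsilon)^{-q/(q+2r)},\ n^2\big\}\Big).$$

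**Remark 5.** For AUC maximization with a general smooth surrogate, every target between $n^{-5/2}$ and a small multiple of $n^{-1/2}$ costs $\Theta(n)$. Any target of smaller order costs more.

## Conclusion

Linear cost in pairwise learning buys much more than the accuracy $V_n$. For losses of type $(q,r)$, the optimal error at this cost has order $V_n^{1+4r/q}$, and CorDSG attains it. This is $V_n^5$ for AUC maximization with a general smooth surrogate. Compared with AdaDSG, the grid estimator needs $\mathcal O(n)$ additional memory and $\mathcal O(n\log n)$ scalar operations for the FFT, and its gain decreases as $q$ grows. Our results concern optimization error and do not change the worst-case statistical rate. We have not evaluated the algorithm experimentally.

## References

AlQuabeh, H., and Abdurahimov, A. 2022. Pairwise learning via stagewise training in proximal setting. arXiv:2208.04075.

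Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31, 2015.

Blom, G. 1976. Some properties of incomplete U-statistics. *Biometrika* 63.

Chapelle, O., and Keerthi, S. S. 2010. Efficient algorithms for ranking with SVMs. *Information Retrieval* 13.

Clémençon, S.; Colin, I.; and Bellet, A. 2016. Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *JMLR* 17.

Dan, S., and Sahoo, D. 2019. Variance reduced stochastic proximal algorithm for AUC maximization. arXiv:1911.03548.

Davy, L.; Clémençon, S.; and Laclau, C. 2026. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

Frostig, R.; Ge, R.; Kakade, S. M.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. In *COLT*.

Gu, B.; Huo, Z.; and Huang, H. 2019. Scalable and efficient pairwise learning to achieve statistical accuracy. In *AAAI*.

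Hannah, R.; Liu, Y.; O'Connor, D.; and Yin, W. 2018. Breaking the span assumption yields fast finite-sum minimization. In *NeurIPS*.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

Kong, X., and Zheng, W. 2021. Design based incomplete U-statistics. *Statistica Sinica* 31.

Lei, Y.; Liu, M.; and Ying, Y. 2021. Generalization guarantee of SGD for pairwise learning. In *NeurIPS*.

Raykar, V. C.; Duraiswami, R.; and Krishnapuram, B. 2008. A fast algorithm for learning a ranking function from large-scale data sets. *IEEE TPAMI* 30.

Silverman, B. W. 1982. Kernel density estimation using the fast Fourier transform. *Applied Statistics* 31.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. In *NIPS*.

Yang, Z.; Lei, Y.; Wang, P.; Yang, T.; and Ying, Y. 2021. Simple stochastic and online gradient descent algorithms for pairwise learning. In *NeurIPS*.

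Yang, Z.; Shen, W.; Ying, Y.; and Yuan, X. 2020. Stochastic AUC optimization with general loss. *Communications on Pure and Applied Analysis* 19.

## Appendix

We use two standard consequences of Assumptions 1 and 2 (see Johnson and Zhang, 2013):

$$\|w-w_n^*\|^2\le\frac{2\Delta(w)}\mu,\qquad \mathbb E_{ij}\|\nabla F_{ij}(w)-\nabla F_{ij}(w_n^*)\|^2\le2L\Delta(w). \tag{5}$$

The first needs only strong convexity.

### Proof of Theorem 1

Let $e=\mathcal L(w_n^*)-\mathcal L(w^*)$ and $\delta=\|w-w_n^*\|$. Smoothness gives $\|\nabla\mathcal L(w_n^*)\|^2\le2Le$. Hence

$$\mathcal L(w)-\mathcal L(w^*)\le e+\sqrt{2Le}\,\delta+\tfrac L2\delta^2=\big(\sqrt e+\sqrt{L/2}\,\delta\big)^2.$$

Now use $\delta^2\le2\Delta(w)/\mu$. ∎

### Proof of Lemma 1

Condition on $a=w^s$ and on $\xi=\hat g-\nabla R_n(a)$. The update direction equals

$$\big[\nabla F_{ij}(w_t)-\nabla F_{ij}(w_n^*)\big]-\big[\nabla F_{ij}(a)-\nabla F_{ij}(w_n^*)-\nabla R_n(a)\big]+\xi.$$

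The second bracket is the centered version of $\nabla F_{ij}(a)-\nabla F_{ij}(w_n^*)$. Given $w_t$, the direction therefore has mean $\nabla R_n(w_t)+\xi$. By (5), its second moment is at most $6L\Delta(w_t)+6L\Delta(a)+3\|\xi\|^2$.

Strong convexity and Young's inequality give

$$\langle\nabla R_n(w_t)+\xi,\,w_t-w_n^*\rangle\ge\Delta(w_t)-\frac{\|\xi\|^2}{2\mu}.$$

Put $d_t=\mathbb E\|w_t-w_n^*\|^2$. Since $T\ge12\kappa$, we have $6\gamma L\le1$, and so

$$d_{t+1}\le d_t-\gamma\,\mathbb E\Delta(w_t)+6\gamma^2L\Delta(a)+(\gamma/\mu+3\gamma^2)\|\xi\|^2.$$

Sum over $t$, use $d_0\le2\Delta(a)/\mu$, and apply Jensen's inequality:

$$\mathbb E\Delta(w^{s+1})\le\Big(\frac2{\mu\gamma T}+6\gamma L\Big)\Delta(a)+\Big(\frac1\mu+3\gamma\Big)\|\xi\|^2.$$

The first coefficient equals $4\sqrt{3\kappa/T}\le7\sqrt{\kappa/T}$. Also $3\gamma\le1/(2L)\le1/(2\mu)$. Averaging over $\xi$ proves the lemma. ∎

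### Proof of Lemma 2

Write $\nabla F_{ij}(w)=a_i+b_j+B_{ij}$, where $a,b$ attain the minimum defining $\tau^2=\tau^2(w)$. By the normal equations, every row and column of $(B_{ij})_{i\ne j}$ sums to zero. Every cycle averages $a_i+b_j$ exactly. The error of one cycle is thus the average of $B$ over its edges, which has mean zero.

Let $\beta=\mathbb E_{ij}\langle B_{ij},B_{ji}\rangle$, so that $|\beta|\le\tau^2$. The zero sums imply

$$\sum_{k\notin\{i,j\}}B_{jk}=-B_{ji},\qquad\sum_{\substack{k\ne l\\k,l\notin\{i,j\}}}B_{kl}=B_{ij}+B_{ji}.$$

Two adjacent edges therefore have expected inner product $-\beta/(n-2)$. For two disjoint edges it is $(\tau^2+\beta)/((n-2)(n-3))$. Each edge is adjacent to two edges and disjoint from $n-3$, so one cycle has variance

$$\frac1n\Big(\tau^2+\frac{\tau^2-\beta}{n-2}\Big)\le\frac{\tau^2}{n-2}\le\frac{2\tau^2}n.$$

Averaging the cycles gives variance at most $2\tau^2/T$. Finally, $\tau$ is the distance of the gradient array from a fixed subspace, so (5) gives $\tau^2(w)\le2\tau_*^2+4L\Delta(w)$. ∎

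### Proof of Lemma 3

**Cost.** The indices $k$ used by the $u_i$ lie in a box with at most $m+r$ points per side. The same holds for the indices $l$ used by the $v_j$. Hence $\mathcal O(T)$ evaluations tabulate all required values $\psi_{ab}(h(k+l))$, for all labels $a,b$. Given the scores, each $P_{ij}$ then takes constant time.

For each label $b$, form $N_b(l)=\sum_{j:y_j=b}\lambda_l(v_j)$. The arrays

$$U_a(k)=\sum_b\sum_l\psi_{ab}\big(h(k+l)\big)N_b(l)$$

are sums of discrete cross-correlations. Zero-padded FFTs compute them in $\mathcal O(T\log T)$ operations. The row sums of $P$ are

$$\sum_{j\ne i}P_{ij}=\sum_k\lambda_k(u_i)U_{y_i}(k)-P_{ii},$$

and the column sums are obtained in the same way. The middle term of (3) equals

$$\frac1{n(n-1)}\Big(\sum_iJ_i^\top\sum_{j\ne i}P_{ij}+\sum_jJ_j'^\top\sum_{i\ne j}P_{ij}\Big),$$

which takes one more pass over the samples. The last term of (3) takes $\mathcal O(T)$ evaluations. Jacobians are recomputed when needed, so the memory is $\mathcal O(T+d)$.

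**Interpolation error.** The weights satisfy $\sum_k|\lambda_k(u)|\le C$ and reproduce polynomials of degree less than $r$. Applying this in $u$ and then in $v$ gives, for every such polynomial $p$,

$$\sum_{k,l}\lambda_k(u)\lambda_l(v)\,p\big(h(k+l)\big)=p(u+v).$$

Every node with nonzero weight is within $2r\sqrt q\,h$ of $u+v$. Subtract from $\psi$ its Taylor polynomial at $u+v$, of degree $0$ or of degree $r-1$. This yields

$$\|Q_{ij}\|\le CH\min\{h,h^r\}.$$

**Variance.** Since $\nabla F_{ij}=\mu w+(J_i+J_j')^\top(P_{ij}+Q_{ij})$, the estimator is unbiased. Its variance is at most $CH^2X^2\min\{h,h^r\}^2/T$.

Let $\delta=\|w-w_n^*\|$, so that $D(w)\le D_*+2X\delta$. If $2X\delta\le D_*$, then $h\le2D_*/m$. Otherwise $h\le4X\delta/m$. In both cases,

$$\min\{h,h^r\}^2\le(2D_*/m)^{2r}+(4X\delta/m)^2.$$

The claim follows from $m^q\ge T$, $HX^2\le L$ and (5). ∎

### Proof of Theorem 2

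Substituting Lemma 2 or Lemma 3 into Lemma 1 gives

$$\mathbb E\Delta(w^{s+1})\le\rho\,\mathbb E\Delta(w^s)+b.$$

Here $b=6\tau_*^2/(\mu T)$ in case (a), and $b=CH^2X^2D_*^{2r}/(\mu T^{1+2r/q})$ in case (b). Iterate and use $\sum_{s\ge0}\rho^s\le2$. ∎

### Proof of Corollary 1 and Remark 2

Take $T=C_1n$ with $C_1$ a large constant. Since $\kappa=L\sqrt n/c$, we have $\rho\le1/2$ and $\rho=\mathcal O(n^{-\nu})$. Here $\nu=1/4$ for the cycle estimator and $\nu=\min\{1/4,2/q\}$ for the grid estimator. A constant number of stages thus makes $\rho^S$ smaller than any prescribed inverse power of $n$. As $\Delta(0)\le\frac L2\|w_n^*\|^2$, it remains to bound moments of $w_n^*$, $\tau_*$ and $D_*$.

**Cases 1 and 3.** Let $p\ge2$ satisfy $\mathbb EZ^p<\infty$, and put $G=\mathbb E_{ij}\nabla\ell(w^*;z_i,z_j)$. Each summand has mean $\nabla\mathcal L(w^*)=0$. By splitting each ordering of the sample into disjoint pairs, we can write $G$ as an average of means of $\lfloor n/2\rfloor$ independent vectors. Jensen's inequality and the Marcinkiewicz–Zygmund inequality in Hilbert space give $\mathbb E\|G\|^p=\mathcal O(n^{-p/2})$. By strong convexity,

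$$\|w_n^*-w^*\|\le\|\nabla R_n(w^*)\|/\mu\le\|G\|/\mu+\|w^*\|.$$

Hence $\mathbb E\|w_n^*\|^p=\mathcal O(1)$.

In case 1, take $p=2$. We have $\tau_*\le\tau(w^*)+L\|w_n^*-w^*\|$ and $\mathbb E\tau^2(w^*)\le\mathbb EZ^2$, so $\mathbb E\tau_*^2=\mathcal O(1)$. Theorem 2(a) gives error at most $V_n$ once $C_1$ and $S$ are large enough.

In case 3, take $p=2r$. The bound $D_*\le D(0)+2X\|w_n^*\|$ gives $\mathbb ED_*^{2r}=\mathcal O(1)$, and (4) applies. For linear AUC maximization with bounded features, $D(0)=1$ and $Z$ is bounded.

**Case 2.** Gu, Huo, and Huang (2019) work under the uniform bound $\mathbb E\sup_w|\mathbb E_{ij}\ell(w;z_i,z_j)-\mathcal L(w)|=\mathcal O(V_n)$. Together with $R_n(w_n^*)\le R_n(w^*)$, it gives $\mathbb E\|w_n^*\|^2=\mathcal O(1)$.

The starting point $w^\circ$ of their last stage has $\mathbb E\Delta(w^\circ)=\mathcal O(V_n)$, by their inequality (7). Their Assumption 3, at $t=0$, states that $\mathbb E_{ij}\|\nabla F_{ij}(w^\circ)\|^2\le\bar c\,\Delta(w^\circ)$ for a constant $\bar c$. By (5),

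$$\mathbb E\tau_*^2\le\mathbb E\sigma_*^2\le(2\bar c+4L)\,\mathbb E\Delta(w^\circ)=\mathcal O(V_n).$$

Theorem 2(a) now gives error $\mathcal O(V_n/(\mu n))=\mathcal O(V_n^2)$.

For Remark 2, note that $\mathbb E_{ij}\|\nabla F_{ij}(w)\|^2\le4L\Delta(w)+2\sigma_*^2$. Plain SGD with step $\gamma\le1/(4L)$ therefore satisfies $d_{t+1}\le d_t-\gamma\,\mathbb E\Delta(w_t)+2\gamma^2\,\mathbb E\sigma_*^2$. Started at $0$, its averaged iterate has expected error at most

$$\frac{\mathbb E\|w_n^*\|^2}{\gamma T}+2\gamma\,\mathbb E\sigma_*^2.$$

A small constant $\gamma$ and $T=\mathcal O(\sqrt n)$ make this at most $V_n$. ∎

### Tools for the Lower Bounds

Our instances depend on independent uniform signs $s_k$. We answer each query by revealing all signs on which it depends. Given the algorithm's random seed and the answers, the signs in the unrevealed set $\mathcal U$ remain independent and uniform. If $w_n^*=\bar w+\sum_ks_ka_k$ for fixed vectors $\bar w$ and $a_k$, strong convexity gives

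$$\mathbb E\Delta(\hat w)\ge\frac\mu2\,\mathbb E\sum_{k\in\mathcal U}\|a_k\|^2. \tag{6}$$

A lower bound on average over the signs also holds for some fixed choice of them.

The next lemma hides signs in a convex function that is affine near every lattice point. On these flat pieces the regularizer supplies the only curvature, which produces the factor $1/\mu$. Let $e_1$ be the first unit vector of $\mathbb R^q$.

**Lemma 4.** *For every $\eta:\mathbb Z^q\to[-1,1]$ there is a convex $C^\infty$ function $G_\eta$ on $\mathbb R^q$ with the following properties.*

1. *$\nabla G_\eta(z)=k+\eta_ke_1/8$ whenever $k\in\mathbb Z^q$ and $\|z-k\|\le1/8$.*
2. *Near any $z$, it depends only on the $\eta_k$ with $\|k-z\|\le\sqrt q+1$.*
3. *The map $\nabla G_\eta(z)-z$ and its derivatives are bounded by constants depending only on $q$ and the order.*

*Proof.* Define the convex function

$$g(z)=\max_{k\in\mathbb Z^q}\Big\{\langle k,z\rangle-\tfrac12\|k\|^2+\tfrac18\eta_k(z_1-k_1)\Big\}.$$

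After subtracting $\|z\|^2/2$, the $k$-th term is within $\delta/8$ of $-\delta^2/2$, where $\delta=\|z-k\|$. If $\delta\le1/4$, this term is at least $-1/16$. All other lattice points are then at distance at least $3/4$, so their terms are at most $-3/16$. Thus $g$ equals its $k$-th affine piece on the ball of radius $1/4$ about $k$.

Some lattice point is always within $\sqrt q/2$ of $z$. Comparing with it shows that every maximizer has $\delta\le\sqrt q/2+1/4\le\sqrt q$. In particular, $\|\nabla g(z)-z\|\le\sqrt q+1/8$ almost everywhere.

Let $G_\eta=g*\chi$, where $\chi$ is a fixed smooth even probability density supported in the ball of radius $1/8$. Convexity and properties 1 and 2 follow. Property 3 follows from $\nabla G_\eta-\mathrm{id}=(\nabla g-\mathrm{id})*\chi$. ∎

For $0<h\le1$, put

$$\Phi_\eta(t)=\theta h^{r+1}G_\eta(t/h).$$

Choose the constant $\theta\le1/8$ small enough that the derivatives of orders $2$ and $r+1$ have norm at most $1$. Then $\Phi_\eta$ meets Definition 1 with $H=1$. One query involves at most $N_q=(2\sqrt q+3)^q$ values $\eta_k$.

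### Proof of Theorem 3(a)

**Data.** Let $m$ be the smallest power of two with $M:=m^q\ge4N_qT$, and let $h=1/m$. Then $M=\Theta(T)$, and $n/2\le M\le n^2/4$ if $c_0$ is small.

A point of $\Gamma=\{0,\dots,m-1\}^q$ has $\log_2M$ binary digits. Select $\log_2(n/2)$ digit positions, including the lowest digit of the first coordinate. Let $\mathcal A$ consist of the points supported on these positions, and $\mathcal B$ of the points supported on the others. Then $|\mathcal A|=n/2$, $|\mathcal B|=2M/n$, and each $k\in\Gamma$ is uniquely $\alpha+\beta$ with $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

Split $\mathcal A$ into couples $\{\alpha,\alpha+e_1\}$ with $\alpha_1$ even, and let $\pi(\alpha)$ be the couple containing $\alpha$. The parameter $w$ has one coordinate $w_\pi$ for each couple, and one further coordinate $w_\circ$. Take one positive sample for each $\alpha\in\mathcal A$, and $n/2$ negative samples divided equally among the $\beta\in\mathcal B$. Their scores are the linear functions

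$$f_w(x_\alpha)=w_\circ(e_1+h\alpha)+(-1)^{\alpha_1}w_{\pi(\alpha)}e_1,\qquad f_w(x'_\beta)=-w_\circ h\beta.$$

Put $t_k=e_1+hk$ and $\omega=n/(4(n-1))\in[1/4,1/3]$. Then

$$R_n(w)=\frac\omega M\sum_{k=\alpha+\beta}\varphi\big(w_\circ t_k+(-1)^{\alpha_1}w_{\pi(\alpha)}e_1\big)+\frac\mu2\|w\|^2.$$

**Loss.** The first coordinate $t_{k,1}$ of $t_k$ lies in $[1,2]$. For each $k\in\Gamma$ with $k_1$ even, draw a sign $s_k$ and set

$$\eta_k=s_k/t_{k,1},\qquad\eta_{k+e_1}=-s_k/t_{k+e_1,1}.$$

Set $\eta=0$ outside $\Gamma$. Define $\varphi(t)=\Phi_\eta(t-e_1)-bt_1$, with $b$ chosen below. By Lemma 4,

$$\nabla\varphi(t)=\theta h^r(k+\eta_ke_1/8)-be_1\qquad\text{if }\|t-t_k\|\le h/8. \tag{7}$$

**Minimizer.** Let $\tilde w$ have $\tilde w_\circ=1$ and all other coordinates zero, and let $g=\nabla R_n(\tilde w)$. Since $\sum_k\eta_kt_{k,1}=0$,

$$g_\circ=\mu+\frac\omega M\sum_{k\in\Gamma}\big(\theta h^r\langle k,t_k\rangle-bt_{k,1}\big).$$

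Choose $b$ so that $g_\circ=0$. This $b$ is $\mathcal O(1)$ and does not depend on the signs. For a couple $\pi=\{\alpha,\alpha+e_1\}$,

$$g_\pi=\frac{\omega\theta h^r}M\sum_{k\in\alpha+\mathcal B}(-1+\zeta_ks_k),\qquad\zeta_k=\frac18\Big(\frac1{t_{k,1}}+\frac1{t_{k+e_1,1}}\Big)\in\Big[\frac18,\frac14\Big].$$

Hence $|g_\pi|\le\theta h/n$. Because $\mu\ge1/n$, we get $|g_\pi|/\mu\le h/8$.

Moving from $\tilde w$ to $\tilde w-g/\mu$ therefore keeps every argument of $\varphi$ in its ball in (7). Only the gradient of the regularizer changes, and it changes by $-g$. Thus

$$w_n^*=\tilde w-g/\mu.$$

The instance is regular. Indeed, $X\le2+\sqrt q$, $L=\mathcal O(1)$ and $D_*\le3$. The arguments of $\varphi$ at $w_n^*$ are bounded, so convexity gives $\Delta(0)\le C\|\nabla\varphi(0)\|=\mathcal O(1)$.

**Error.** The minimizer is affine in the $M/2$ signs, and each coefficient has norm at least $\theta h^r/(32M\mu)$. At most $N_qT\le M/4$ signs are revealed. By (6),

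$$\mathbb E\Delta(\hat w)\ge\frac\mu2\cdot\frac M4\Big(\frac{\theta h^r}{32M\mu}\Big)^2=\frac{\theta^2}{8192\,\mu M^{1+2r/q}}.$$

Since $M=\Theta(T)$, this is the claim. ∎

### Proof of Theorem 3(b)

Let $m$ be the smallest integer with $M:=m^q\ge16N_qT$, and let $h=1/m$. Then $M=\Theta(T)$, and $M\le n(n-1)/2$ if $c_0$ is small. Reduce $\theta$ so that $\theta^2\le c^2/12$.

Draw the $x_i$ uniformly from $h\{0,\dots,m-1\}^q$, and let $s=(s_k)_{k\in\mathbb Z^q}$ be independent signs. For $w\in\mathbb R$, take

$$\ell(w;x,x')=\Phi_s(x-x'+we_1),\qquad u=x+\tfrac w2e_1,\quad v=-x'+\tfrac w2e_1.$$

Here $D_*\le2$. Since $\mathbb E_{ij}(x_i-x_j)=0$, property 3 of Lemma 4 gives $R_n'(w)=(\theta h^{r-1}+\mu)w+\mathcal O(\theta h^r)$. So $|w_n^*|=\mathcal O(h)$, and the instance is regular.

Let $p_k$ be the fraction of ordered pairs with $x_i-x_j=hk$. If two pairs have different index sets, some index occurs in only one of them, so their differences agree with probability at most $1/M$. Hence

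$$\mathbb E\sum_kp_k^2\le\frac1M+\frac2{n(n-1)}\le\frac2M.$$

With probability at least $1/2$, the sample satisfies $\sum_kp_k^2\le4/M$. Fix such a sample.

Because $p_k=p_{-k}$, property 1 gives $R_n'(w)=\mu(w-W)$ for $|w|\le h/8$, where

$$W=-\frac{\theta h^r}{8\mu}\sum_kp_ks_k.$$

Thus $w_n^*=W$ whenever $|W|\le h/8$. By Chebyshev's inequality and $M\ge16n$, this condition fails with probability at most $4\theta^2/(M\mu^2)\le1/48$.

The algorithm reveals at most $M/16$ signs. By Cauchy–Schwarz, their total $p$-mass is at most $1/2$. At most $2^qM$ of the $p_k$ are nonzero, so a second use of Cauchy–Schwarz gives

$$\Sigma:=\sum_{k\in\mathcal U}p_k^2\ge\frac1{2^{q+2}M}.$$

Given the seed and the answers, $Y=\sum_{k\in\mathcal U}p_ks_k$ is symmetric, with $\mathbb EY^2=\Sigma$ and $\mathbb EY^4\le3\Sigma^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge\Sigma/2)\ge1/12$. By symmetry, $\Pr((Y-a)^2\ge\Sigma/2)\ge1/24$ for every fixed $a$. Consequently, with probability at least $1/24-1/48=1/48$,

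$$|\hat w-w_n^*|^2\ge\Big(\frac{\theta h^r}{8\mu}\Big)^2\frac1{2^{q+3}M}.$$

Multiply by $\mu/2$ and average over the sample. The expected error is at least a constant times $\mu^{-1}M^{-1-2r/q}$. The signs are independent of the sample, so some fixed $s$ attains this bound. ∎

### Proof of Proposition 1

(a) Let $d=n/2$ and $\varphi(t)=t_1$. Give the $i$-th of $n/2$ positive samples the score $s_iw_ie_1$, and give all negative samples the score $0$. With $\omega$ as above, $(w_n^*)_i=-2\omega s_i/(\mu n)$. The instance is regular because $\mu n\ge1$. At least $n/4$ signs remain unrevealed, so (6) gives error at least $\omega^2/(2\mu n)\ge1/(32\mu n)$.

(b) Partition the ordered pairs into $2T$ blocks, where block $k$ contains a fraction $p_k\ge1/(4T)$ of them. On block $k$, let the loss be $\tau s_kw$, with $w\in\mathbb R$. Then $\tau_*\le\tau$ and $w_n^*=-(\tau/\mu)\sum_kp_ks_k$. At least $T$ signs remain unrevealed, and (6) gives the claim. ∎

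### Proof of Corollary 2

For the upper bound, apply (4) with $T$ a large multiple of $n+(\mu\varepsilon)^{-q/(q+2r)}$. Since $\rho$ is polynomially small in $n$ and $\varepsilon\ge n^{-A}$, a constant number of stages suffices. Alternatively, use the exact gradient as $\hat g$. Lemma 1 with $T=\Theta(n)$ then gives error $\varepsilon$ at cost $\mathcal O(n^2)$.

For the lower bound, note that $\varepsilon<1/(32\mu n)$ and that one evaluation touches at most two samples. Proposition 1(a) therefore gives $\Omega(n)$.

Now let $T=\lfloor c_2\min\{(\mu\varepsilon)^{-q/(q+2r)},n^2\}\rfloor$, with $c_2>0$ sufficiently small. If $T\ge n$, Theorem 3(a) shows that $T$ evaluations do not suffice. If $T<n$, the bound $\Omega(n)$ already has the required order. ∎
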